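# Oscillations in Large Random Hegselmann–Krause Populations with Non-Euclidean Confidence Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Hegselmann–Krause dynamics in $\mathbb R^d$, $d\ge2$, with random initial opinions. Some agents are stubborn, and $k\ge1$ open-minded agents share a confidence radius $r$. For Euclidean norms, every trajectory is known to converge. We prove that under every other norm oscillations persist as the population grows. If the opinions are independent samples of a nondegenerate Gaussian law, $r$ is fixed, and the ratio of open-minded to stubborn agents is bounded, then the probability of non-convergence stays bounded away from zero. For Gaussian stubborn opinions, $d\ge3$ and one open-minded agent, the same holds for each prescribed minimal period, although the mean-field dynamics has a globally attracting equilibrium. If the stubborn agents form a Poisson process of intensity $n$ in the unit cube, $r$ is small, and $k\le c\sqrt{nr^d}$ open-minded agents start uniformly at random, then an oscillation of amplitude at least $cr$ occurs with probability at least $1-\exp(-c\min\{k,r^{-d}\})$. Here $c>0$ depends only on the norm.

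## 1 Introduction

In the Hegselmann–Krause (HK) model [10], an agent repeatedly replaces its opinion by the average of the opinions it trusts. We study the version with stubborn agents, or *anchors*, at fixed points $X_1,\dots,X_n\in\mathbb R^d$, and open-minded agents, or *movers*, with opinions $z_1(t),\dots,z_k(t)$. Given a norm $\|\cdot\|$ with closed unit ball $B$ and a radius $r>0$, the dynamics is

$$
z_i(t+1)=\frac{\sum_{X_p\in B_i(t)}X_p+\sum_{z_j(t)\in B_i(t)}z_j(t)}{\#\{p:X_p\in B_i(t)\}+\#\{j:z_j(t)\in B_i(t)\}},\qquad B_i(t)=z_i(t)+rB. \tag{1.1}
$$

A norm is called *Euclidean* if it comes from an inner product. For such norms, Chazelle and Wang [3, Theorem 1.2] proved that every trajectory of (1.1) converges.

Non-convergent HK trajectories have been found only recently. After the periodic solutions for set-based confidence in [17], Etesami and Touri [5, 6] constructed scalar cycles of periods ten and three with several distinct radii. Hegarty, Ognissanti and Wedin [9] treated the bounded-influence model. The work closest to ours is that of Proskurnikov and Zabarianska [15]. They showed that one mover and four anchors admit cycles of every period for the $\ell_q$ norms with $q\ne2$ and $d\ge3$, and for some further norms.

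In all these examples the opinions are placed by hand. Strict confidence inequalities give an example positive probability when the number of agents is fixed. In the bulk of a large population, however, every confidence ball contains many agents, and a small example cannot occur in isolation. We ask whether *the oscillations caused by the norm survive in a large population with ordinary random opinions*. The law of large numbers suggests that they do not. A continuum of Gaussian anchors draws a mover to its mean under any norm, and a uniform continuum leaves it at rest.

We show that they do survive, for every non-Euclidean norm.

- Among $n$ Gaussian anchors in dimension $d\ge3$, a single mover with any given initial opinion approaches a cycle of any prescribed minimal period with probability bounded below as $n\to\infty$ (Theorem 5). The nonconstant cycles we obtain have diameter of order $1/n$.
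- In every dimension $d\ge2$, a Gaussian population with $n$ anchors and $1\le k=O(n)$ interacting movers fails to converge with probability bounded below (Theorem 7).
- Among uniform Poisson anchors, oscillations on the scale of the confidence radius occur with probability tending to one when $r\to0$, $k\to\infty$ and $k=o(\sqrt{nr^d})$ (Theorem 10).

By [3], each of these properties characterizes non-Euclidean norms in the stated dimensions. The proof also gives a deterministic characterization of Euclidean norms by the existence of equilibria (Corollary 9). We do not estimate the constants numerically.

Our constructions use the anchors in a thin shell around the boundary of the confidence ball. Local limits of samples near the boundary of a convex body were studied by Khmaladze and Weil [14]. Here the shell acts as a threshold network in the sense of Goles and Olivos [7], and a non-Euclidean norm makes its couplings asymmetric.

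Section 2 illustrates this mechanism, and Section 3 develops it. Sections 4–6 contain the three theorems. Section 7 discusses limitations and open problems, and Section 8 concludes. The main probabilistic estimate is proved in the Appendix.

## 2 A Simple Example

This section serves only as motivation. Let $r=1$, and suppose that the ball $a+B$ contains about $N\gg1$ anchors. Place a mover at $a+y/N$ and an anchor at $a+(1+s/N)u$, where $\|u\|=1$. To first order, the anchor is trusted when $\ell(y)>s$, where $\ell$ is the derivative of the norm at $u$. It then adds $u$ to the next value of $y$. Thus a single anchor has an effect of order one on $y$, however large $N$ is.

**Example 1 (A cycle and its competitors).** In $\mathbb R^3$ with the $\ell_1$ norm, take $u_1=(8,-1,-1)/10$ and the derivative $(1,-1,-1)$ of the norm at $u_1$. Let $(u_j,\ell_j)$, $j=1,2,3$, be the cyclic permutations of this pair, and put

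$$
G(y)=\sum_{j=1}^3u_j\,\mathbf 1\{\ell_j(y)>-3/10\}.
$$

Then $G$ exchanges $0$ and $\frac35(1,1,1)$. This is the period-two mechanism of [15, Example 1], reproduced at scale $1/N$. On the other hand, $\ell_j(u_j)=1$ and $\ell_i(u_j)=-4/5$ for $i\ne j$, so each $u_j$ is a fixed point of $G$.

Planting a cycle is therefore not enough. We must either guide the mover past the competing equilibria or remove them all.

## 3 A General Construction

Throughout, $d\ge2$ and $|\cdot|$ is the standard Euclidean length. Positive constants $c,C$ may change from line to line and never depend on $n$.

### 3.1 Threshold maps

Write $\ell_u$ for the derivative of the norm at $u\in\partial B$, when it exists. Let $\Gamma$ be the closure of the set of pairs $(u,\ell_u)$. Then $\Gamma=-\Gamma$, and every $u\in\partial B$ occurs in some pair. Each $(u,\ell)\in\Gamma$ satisfies $\ell(u)=1$ and $|\ell(y)|\le\|y\|$. We write $u\ell$ for the operator $y\mapsto\ell(y)u$.

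A *threshold map* is an expression

$$
G(y)=g+\sum_{j=1}^Jc_ju_j\,\mathbf 1\{\ell_j(y)>s_j\},\qquad c_j>0,\quad (u_j,\ell_j)\in\Gamma. \tag{3.1}
$$

Its *walls* are the hyperplanes $\ell_j=s_j$, and its *cells* are the components of their complement. Its *partial sums* are the vectors $g+\sum_{j\in S}c_ju_j$. Let $\widehat G(y)$ be the set of partial sums with

$$
\{j:\ell_j(y)>s_j\}\subseteq S\subseteq\{j:\ell_j(y)\ge s_j\}.
$$

The graph of $\widehat G$ is closed. A pair $(y,v)$ is *$\delta$-close* to this graph if $|y-y'|\le\delta$ and $|v-v'|\le\delta$ for some $y'$ and $v'\in\widehat G(y')$.

We call $G$ a *unit* map if all $c_j=1$. A map with integer weights becomes a unit map when its terms are repeated. This enlarges $\widehat G(y)$ only within its convex hull.

The assumption that the norm is non-Euclidean enters through the following lemma.

**Lemma 2.** *Let the norm be non-Euclidean.*

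*(a) There is a two-dimensional subspace $E$ such that every operator on $E$ sufficiently close to the identity is the restriction of a finite sum $\sum c_ju_j\ell_j$ with $c_j>0$, $(u_j,\ell_j)\in\Gamma$ and $u_j\in E$.*

*(b) If $d\ge3$, there is $e\in\partial B$ such that the convex cone generated by $\{u:(u,\ell)\in\Gamma,\ \ell(e)>0\}$ is $\mathbb R^d$.*

*Proof.* (a) By the parallelogram characterization [13], the norm is non-Euclidean on some plane $E$. Suppose that the identity is not interior to the convex cone generated by the operators $u\ell|_E$ with $u\in E$. Separation gives an operator $M\ne0$ on $E$ with $\operatorname{tr}M\le0$ and $\ell(Mu)\ge0$ for all these pairs.

Since $\ell$ is a subgradient of the norm at $u$, the function $t\mapsto\|\exp(tM)x\|$ is nondecreasing for every $x\in E$. For $t\ge0$, the operator $\exp(-tM)$ therefore maps $B\cap E$ into itself. Its determinant is at least one, so it maps $B\cap E$ onto itself. Hence $\exp(tM)$ is a nontrivial bounded one-parameter group of isometries. The nonzero orbits of such a group in the plane are ellipses, which contradicts the choice of $E$.

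(b) Suppose that the cone is proper for every $e\in\partial B$. Fix $e$, and let $h\ne0$ be a linear functional that is nonnegative on its cone. At points of differentiability, $h(u)<0$ implies $\ell_u(e)\le0$. By symmetry, $h(u)>0$ implies $\ell_u(e)\ge0$. Thus the norm is nonincreasing in the direction $e$ on $\{h<0\}$ and nondecreasing on $\{h>0\}$.

The cone contains $e$, so $h(e)\ge0$. Equality is impossible because a norm is not monotone on an entire line. Consequently,

$$
\|x+te\|\ge\|x\|\qquad\text{for all }x\in\ker h,\ t\in\mathbb R.
$$

By James's form of the Blaschke–Kakutani theorem [12], a norm in dimension at least three that admits such a hyperplane for every $e$ is Euclidean. ∎

### 3.2 Realization by Gaussian anchors

Until the end of Section 5, the anchors are independent and have a common nondegenerate Gaussian law $\mu$. After an affine change of coordinates and a rescaling of the norm, we assume that $r=1$ and that $\mu$ is standard, with density $f$. Let $N_n(z)$ and $b_n(z)$ be the number and the barycenter of the anchors in $z+B$. Put

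$$
N=n\mu(B),\qquad b(z)=\mathbb E[X_1\mid X_1\in z+B].
$$

Differentiation gives $Db(z)=I-\operatorname{Cov}(X_1\mid X_1\in z+B)$. This covariance is positive definite, and it is at most $I$ by the Brascamp–Lieb inequality [2]. At $z=0$ it is strictly less than $I$. Indeed, each one-dimensional marginal has density $e^{-t^2/2}w(t)$, where $w$ is even, log-concave and compactly supported.

Hence $A:=Db(0)$ is symmetric, with eigenvalues in $[\alpha,1-\alpha]$ for some $\alpha>0$. The map $b$ is $1$-Lipschitz, $b(0)=0$, and for every $R$ there is $\gamma_R<1$ such that

$$
0<|b(z)|\le\gamma_R|z|\qquad(0<|z|\le R). \tag{3.2}
$$

In particular, every orbit of $b$ tends to zero.

Define the measure $\omega$ on $\partial B$ by the polar formula $dx=t^{d-1}dt\,\omega(du)$, $x=tu$. For $\omega$-almost every $u$, the ray through $u$ leaves $z+B$ at $t=1+\ell_u(z)+o(|z|)$ as $z\to0$, and always $|t-1|\le\|z\|$. Dominated convergence, applied to $\int_{z+B}x\,d\mu$ and to $\int_{z+B}x\,dx$, gives

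$$
A=\int u\ell_u\,d\nu,\qquad \operatorname{vol}(B)\,I=\int u\ell_u\,d\omega,\qquad\text{where }\nu=\frac{f\,\omega}{\mu(B)}. \tag{3.3}
$$

For fixed $R,\varepsilon>0$, with probability at least $1-Ce^{-cn}$,

$$
\sup_{|z|\le R}\Bigl(|N_n(z)/n-\mu(z+B)|+|b_n(z)-b(z)|\Bigr)\le\varepsilon. \tag{3.4}
$$

To see this, enclose each ball between a slightly smaller and a slightly larger ball from a finite family, and apply Hoeffding's inequality.

We will prescribe all anchors in a shell of half-width $L/N$. The mean effect of the remaining anchors will be

$$
T_L(y)=\int u\,\tau_L(\ell_u(y))\,d\nu,\qquad \tau_L(s)=\operatorname{sgn}(s)\max\{|s|-L,0\}.
$$

Note that $T_L(y)=LT_1(y/L)$ and that $T_L(y)=0$ for $\|y\|\le L$. Fix $\theta\in(0,\alpha/4]$ such that $|y|\le2\theta$ implies $\|y\|\le1$. The next lemma joins the prescribed region to the mean field without creating recurrence in between.

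**Lemma 3.** *For every nonzero linear functional $\ell_0$ there is a threshold map $\Phi$, with $g=0$, rational weights and thresholds in $(0,1)$, that has the following properties.*

*(a) If $v\in\operatorname{conv}\widehat\Phi(y)$, then $|v+T_1(y)|\le(1-\frac34\alpha)|y|$. If also $|y|\ge\theta^6$, then $|v+T_1(y)|\ge\frac12\alpha|y|$.*

*(b) No partial sum over a nonempty index set lies on a wall of $\Phi$ or in $\ker\ell_0$.*

*Proof.* For small $\kappa>0$, put $\chi(t)=\min\{1,t^\kappa\}$ and $\varphi(s)=\operatorname{sgn}(s)\min\{1,|s|^{1+\kappa}\}$. Then $\varphi(s)+\tau_1(s)=s\chi(|s|)$ and $|\chi(t)-\chi(t')|\le\kappa|\log(t/t')|$. By (3.3), uniformly in $y$,

$$
\int u\,\varphi(\ell_u(y))\,d\nu+T_1(y)=\chi(|y|)Ay+O(\kappa|y|). \tag{3.5}
$$

We discretize the integral in two steps, each with error $O(\kappa|y|)$. First, partition the differentiability points in $\partial B\setminus\ker\ell_0$ into finitely many sets on which $(u,\ell_u)$ varies by at most $\kappa$. Move the mass of each set to one of its points. Second, replace $\varphi$ by an odd nondecreasing step function whose one-sided limits at every $s$ are within $\kappa|s|$ of $\varphi(s)$. Since $\varphi(s)/s\to0$ as $s\to0$, finitely many jumps in $(-1,1)\setminus\{0\}$ suffice.

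Because $\Gamma=-\Gamma$, the result is a threshold map $\Phi$ with $g=0$ and thresholds in $(0,1)$. Formula (3.5) holds with the integral replaced by any $v\in\operatorname{conv}\widehat\Phi(y)$. Since $\Phi$ vanishes near zero, this remains true after a sufficiently small change of the weights. For small $\kappa$ we obtain (a).

Each coincidence forbidden in (b) confines the weights to a proper affine subspace, because $s_j\ne0$ and $\ell_0(u_j)\ne0$. We choose rational weights outside these subspaces. ∎

The cell of $\Phi$ that contains zero is called *central*.

**Proposition 4 (Realization).** *Let $\Phi$ be as in Lemma 3, and let $K\ge1$. Let $L$ be a common multiple of the denominators of the weights of $\Phi$, sufficiently large in terms of $K$. Let $G_0$ be a unit threshold map whose thresholds and partial sums are bounded by $K$, and regard*

$$
G(y)=G_0(y)+L\Phi(y/L)
$$

*as a unit map. Fix $\delta>0$ and $R\ge1$. Then there is $c>0$ such that, for all large $n$, the following holds with probability at least $c$. For some $a$ with $\frac12n^{-1/2}\le|a|\le n^{-1/2}$, the map*

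$$
F(y)=N\bigl(b_n(a+y/N)-a\bigr)
$$

*has these properties.*

*(i) $|F(y)|\le\gamma|y|+3K$ for $|y|\le RN$, where $\gamma<1$ depends only on $R$ and the norm.*

*(ii) $|F(y)|\ge\theta\min\{|y|,L\}$ for $\theta^5L\le|y|\le RN$.*

*(iii) For $|y|\le\theta L$, the pair $(y,F(y))$ is $\delta$-close to the graph of $\widehat G$. If such a $y$ is more than $\delta$ from every wall, the set of anchors in $a+y/N+B$ depends only on the cell of $y$.*

We prove the proposition in the Appendix.

## 4 Every Period among Gaussian Anchors

**Theorem 5 (Cycles of every period).** *Let $d\ge3$ and let the norm be non-Euclidean. Fix a nondegenerate Gaussian law, a radius $r>0$, an initial opinion $z(0)$ and an integer $m\ge1$. There is $c>0$ such that, for all large $n$, a single mover among $n$ independent anchors with this law approaches a periodic orbit of minimal period $m$ with probability at least $c$. For $m\ge2$, the orbit can be required to have diameter between $c/n$ and $1/(cn)$.*

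*Proof.* **Step 1: a cycle.** Take $e$ from Lemma 2(b), and choose $\ell_0$ with $(e,\ell_0)\in\Gamma$. If $m=1$, let $G_1\equiv e$.

If $m\ge2$, put $\Delta_i=e$ for $1\le i\le m-2$ and $\Delta_{m-1}=(1-m)e$. Write each $\Delta_i$ as a sum $\sum c_ju_j$ with $c_j>0$ and $\ell_j(e)>0$, and give these terms the thresholds $(i+\frac12)\ell_j(e)$. With $g=2e$, we obtain a threshold map $G_1$ with the cycle

$$
e\longmapsto2e\longmapsto\cdots\longmapsto me\longmapsto e.
$$

Its points lie in distinct cells $C_1,\dots,C_m$. The inclusions $G_1(C_i)\subset C_{i+1}$, with cyclic indices, survive small changes of the weights. We make the weights rational and conjugate by a dilation. We may thus assume that $G_1$ is a unit map.

**Step 2: an entrance to the cycle.** For a large integer $H$, let

$$
G_0(y)=G_1(y)+He\,\mathbf 1\{\ell_0(y)>2H\}-He\,\mathbf 1\{-\ell_0(y)>2H\}.
$$

Suppose that $|\ell_0(y)|>2H$. Then $G_0(y)=\pm He+O(1)$, with an error bounded independently of $H$. This point lies in the slab $|\ell_0|<2H$. It also lies in $C_1$ or $C_m$, because $\ell_j(e)>0$ for every wall of $G_1$. The next iterate is therefore on the $m$-cycle, which lies in the slab.

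These facts persist under small changes of $g$. Fix $K$ that bounds the thresholds and partial sums of $G_0$ for all such changes.

**Step 3: guiding the orbit to the entrance.** Take $\Phi$ from Lemma 3 for $\ell_0$, put $R=|z(0)|+1$, and form $G$ as in Proposition 4. The number $L$ is taken large in terms of $\Phi,K,H,R$. After fixing $L$, perturb $g$ so that no partial sum of the unit map $G$ lies on a wall.

We claim that the $G$-orbit of a partial sum $w$ reaches the cycle whenever

$$
|w|\le2\theta L,\qquad |G(w)|>K. \tag{4.1}
$$

The second inequality shows that $w/L$ is not in the central cell. By Lemma 3(a), the points $v_i=\Phi^i(w/L)$ tend to zero, so they enter the central cell at a first index $i_0\ge1$. By Lemma 3(b) and induction, $v_1,\dots,v_{i_0}$ are partial sums over nonempty index sets, and they avoid the walls of $\Phi$ and $\ker\ell_0$.

There are only finitely many such sums. For large $L$, induction therefore gives $|G^i(w)-Lv_i|\le K$ for $i\le i_0$, with $G^i(w)/L$ in the cell of $v_i$. It also gives $|\ell_0(G^{i_0}(w))|>2H$. From time $i_0$ onward the orbit follows $G_0$, since the dilated central cell contains all values of $G_0$. Step 2 now proves the claim.

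**Step 4: the random trajectory.** Choose $\delta<1/2$ so that all partial sums of $G$ are more than $4\delta$ from its walls. We work on the intersection of the event in Proposition 4 with (3.4), taken with radius $R+1$ and small $\varepsilon$. The variable $y(t)=N(z(t)-a)$ satisfies

$$
y(t+1)=F(y(t))+\xi_t,\qquad |\xi_t|=\frac{|y(t)-F(y(t))|}{N_n(z(t))+1}\le\frac{C(|y(t)|+K)}n
$$

as long as $|y(t)|\le RN$. Here $C$ does not depend on $L$. For large $n$, property (i) gives

$$
|y(t+1)|\le\tfrac{1+\gamma}2|y(t)|+4K.
$$

Thus the trajectory stays in $|y|\le RN$, enters the ball $|y|\le\theta L$, and remains there. The errors $\xi_t$ are bounded by a constant independent of $L$, and inside that ball they are at most $\delta$.

The bounds on $|a|$ imply $|y(0)|>\theta L$ for large $n$, even if $z(0)=0$. Let $t_0\ge1$ be the entrance time. Three applications of (ii) give, for large $L$,

$$
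|y(t_0)|\ge\theta^3L,\qquad |y(t_0+1)|\ge\theta^5L,\qquad |y(t_0+2)|>K+1.
$$

By (iii), $y(t_0+1)$ is within $2\delta$ of a partial sum $w$. The choice of $\delta$ and induction then give

$$
|y(t_0+1+i)-G^i(w)|\le2\delta\qquad(i\ge0).
$$

In particular, $w$ satisfies (4.1), and its orbit reaches the cycle.

By (iii), the sets of trusted anchors are eventually $m$-periodic. For each of these sets the update is an affine contraction. Hence $y(t)$ approaches an $m$-periodic sequence. Its points lie in $m$ distinct cells, more than $2\delta$ from the walls, so they form an orbit of (1.1) with minimal period $m$. For $m\ge2$ their mutual distances lie between $4\delta$ and $2\theta L$. Division by $N$ gives the bounds on the diameter. ∎

**Corollary 6 (All periods along one sample).** *In the setting of Theorem 5, let the anchors be the first $n$ terms of one infinite independent sequence. Almost surely, every $m\ge1$ is the limiting minimal period for infinitely many $n$.*

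*Proof.* For fixed $m$, this event has probability at least $c$ and is invariant under finite permutations of the sequence. The Hewitt–Savage zero–one law applies. ∎

## 5 Any Proportion of Open-Minded Agents

**Theorem 7 (Gaussian populations).** *Let $d\ge2$ and let the norm be non-Euclidean. Fix a nondegenerate Gaussian law and numbers $r,\sigma>0$. There are $c>0$ and $n_0$ with the following property. If $n\ge n_0$, $1\le k\le\sigma n$, and all $n+k$ initial opinions are independent with this law, then the trajectory of (1.1) fails to converge with probability at least $c$.*

Removing the fixed points of a single mover is not sufficient here. Several groups of movers could hold one another at rest against the pull of the anchors. The next lemma excludes such configurations by a balance of torques.

**Lemma 8.** *For every non-Euclidean norm and every $\beta_0>0$, there is a unit threshold map $G_0$ with the following property. For no $\beta\in[0,\beta_0]$ does the graph of $\widehat G_0$ carry a compactly supported probability measure $\pi$ on whose support*

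$$
v=y+\beta(y-\bar y),\qquad \bar y=\int y\,d\pi. \tag{5.1}
$$

*Proof.* Let $x\wedge v$ denote the oriented area form on the plane $E$ of Lemma 2(a). Write a rotation of $E$ through a small positive angle as $\sum c_ju_j\ell_j$. For $p<1$ close to one, the map

$$
\Psi(x)=\sum_ju_jt_j(x),\qquad t_j(x)=c_j\operatorname{sgn}(\ell_j(x))\,|\ell_j(x)|^p,
$$

is close to this rotation on the unit circle of $E$. By homogeneity, $x\wedge\Psi(x)\ge2c_*|x|^{1+p}$ on $E$ for some $c_*>0$.

Choose $g\in E$ outside the additive group generated by the $u_j$. For a positive integer $D$, round each $t_j(x)$ to the nearest integer in $[-D,D]$ and add $g$ to the resulting sum. This defines a unit threshold map $\Psi_D$ on $\mathbb R^d$ whose partial sums lie in $E\setminus\{0\}$.

For $x\in E$ and $v\in\widehat\Psi_D(x)$ we have $|v|\le C(1+|x|^p)$, uniformly in $D$. On any prescribed bounded subset of $E$, once $D$ is large enough, we also have

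$$
|v|\ge c_0\quad\text{if }|x|\le R_0,\qquad x\wedge v\ge c_*|x|^{1+p}\quad\text{if }|x|\ge R_0. \tag{5.2}
$$

The positive constants $c_0,R_0$ depend neither on the set nor on $D$. The second bound follows from $v=\Psi(x)+O(1)$. The first holds because only finitely many values occur for $|x|\le R_0$.

Put $G_0(y)=\Psi_D(\Lambda y)$, with $\Lambda$ large, and suppose that $\pi$ exists. Integration of (5.1) gives $\bar y=\int v\,d\pi\in E$, and hence $y\in E$ on the support. At a point of the support where $|y|$ is maximal,

$$
|y|\le|v|\le C(1+\Lambda^p|y|^p).
$$

This bounds the support in terms of $\Lambda$ alone. Choose $D$ so that (5.2) applies to $x=\Lambda y$ throughout this range.

By (5.1), $\int y\wedge v\,d\pi=0$. Some point $(y_0,v_0)$ of the support therefore has $\Lambda|y_0|<R_0$. Since $\beta\bar y=(1+\beta)y_0-v_0$, for large $\Lambda$ we get

$$
c_0/2\le\beta|\bar y|\le C', \tag{5.3}
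$$

with $C'$ independent of $\Lambda$. At any point of the support with $|x|\ge R_0$,

$$
c_*|x|^{1+p}\le x\wedge v=-\beta\,x\wedge\bar y\le C'|x|.
$$

Thus $|x|\le C''$ on the whole support, with $C''$ independent of $\Lambda$. Then $\beta|\bar y|\le\beta_0C''/\Lambda$, which contradicts (5.3) for large $\Lambda$. ∎

*Proof of Theorem 7.* **Step 1: a group of movers gathers near the mean.** Let $\Delta=\max_{u\in B}|u|$. Choose $\rho_0\in(0,1/2)$ such that $|z|\le\rho_0$ implies $\|z\|\le1/2$. By (3.2) and the Lipschitz bound on $b$, there is $\varepsilon_0>0$ with

$$
|b(z)|\le D-2\varepsilon_0\qquad\text{whenever }D\ge\max\{|z|,\rho_0\}.
$$

Put $h(R)=\min_{|z|\le R}\mu(z+B)$. Since zero is interior to $B$, we have $h(R)\ge c\exp(-(R-c)^2/2)$ for large $R$. Hence $\mu\{|x|>R\}=o(h(R))$.

Fix a large $R_1>\rho_0+\Delta$ and write $h=h(R_1)$. By Markov's inequality, with probability at least $1/2$ the first mover starts in $\Omega=\{|z|\le R_1\}$ and at most $k_0=\varepsilon_0hn/(4\Delta)$ movers start outside $\Omega$. This event is independent of the anchors. By (3.4), we may also assume that $N_n\ge hn/2$ and $|b_n-b|\le\varepsilon_0$ on $\Omega$.

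Suppose that $D\in[\rho_0,R_1]$ and that at most $k_0$ movers have $|z_j(t)|>D$. A mover with $|z_i(t)|\le D$ trusts only opinions of length at most $D+\Delta$. Therefore

$$
|z_i(t+1)|-D\le\frac{-\varepsilon_0hn/2+k_0\Delta}{n+k}\le-\frac{\varepsilon_0h}{4(1+\sigma)}.
$$

Apply this with $D$ equal to the larger of $\rho_0$ and the greatest current length among the movers that started in $\Omega$. These movers enter the ball $|z|\le\rho_0$ and stay there. The same inequality shows that any other mover that visits $\Omega$ stays in $\Omega$ and eventually joins them.

Thus, from some time on, a fixed nonempty set $I$ of movers lies in $|z|\le\rho_0$, and all others lie outside $\Omega$. The members of $I$ trust one another and no other mover.

**Step 2: this group cannot converge.** Take $G_0$ from Lemma 8 with $\beta_0=\sigma/\mu(B)$. Apply Proposition 4 with any $\Phi$ from Lemma 3 and with $R=1$. Put $K'=3K/(1-\gamma)$. Choose $L$ so large that $\theta L>K'+1$ and $\widehat G=\widehat G_0$ on $|y|\le K'+1$.

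For sufficiently small $\delta\in(0,1)$, there is no finite family of pairs $(y_i,v_i)$, each $\delta$-close to the graph of $\widehat G_0$, such that

$$
|y_i|\le K',\qquad |v_i-y_i-\beta(y_i-\bar y)|\le\delta \tag{5.4}
$$

for some common $\beta\in[0,\beta_0]$. Here $\bar y$ is the average of the $y_i$. Otherwise a weak limit of the empirical measures, as $\delta\to0$, would contradict Lemma 8. We use this $\delta$ in Proposition 4.

Suppose that the trajectory converges, and let $y_i=\lim_tN(z_i(t)-a)$ for $i\in I$. Pass to a sequence of times along which the sets of trusted anchors are constant. Let $N_i$ be their sizes and $v_i$ the corresponding values of $F$. The limit of (1.1) is

$$
v_i=y_i+\frac{|I|}{N_i}(y_i-\bar y).
$$

For an index maximizing $|y_i|$, this and (i) give $|y_i|\le|v_i|\le\gamma|y_i|+3K$. Hence all $|y_i|\le K'$. By (iii), every pair $(y_i,v_i)$ is $\delta$-close to the graph of $\widehat G_0$.

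Finally, (3.4) with small $\varepsilon$ makes all ratios $N_i/N$ as close to one as we wish. Thus (5.4) holds with $\beta=|I|/N$, a contradiction. The events we have used intersect with probability bounded below, uniformly in $k$. ∎

**Corollary 9 (Existence of equilibria).** *A norm on $\mathbb R^d$, $d\ge2$, is Euclidean if and only if, for every nonempty finite set $P$, there is a point $z$ such that $P\cap(z+B)$ is nonempty and has barycenter $z$.*

*Proof.* For a Euclidean norm, let $z$ minimize $\sum_{x\in P}\min\{\|x-z\|^2,1\}$. The set $S=P\cap(z+B)$ is nonempty. The function $z'\mapsto\sum_{x\in S}\|x-z'\|^2+|P\setminus S|$ majorizes the objective and agrees with it at $z$. It is therefore minimal at $z$, so $z$ is the barycenter of $S$.

For a non-Euclidean norm, take the anchors from the preceding proof and let $P$ consist of those in $\Omega$. Any candidate $z$ lies in $\Omega$. Put $f_\Omega=f\mathbf 1_\Omega$. For $z\in\Omega\setminus\{0\}$,

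$$
z\cdot\int_{z+B}(x-z)f_\Omega(x)\,dx=\int_{u\in B,\ z\cdot u>0}(z\cdot u)\bigl(f_\Omega(z+u)-f_\Omega(z-u)\bigr)\,du<0.
$$

The uniform law of large numbers, proved as in (3.4), therefore excludes all candidates with $|z|\ge\rho_0$ with probability tending to one. If $|z|\le\rho_0$, then $z+B\subset\Omega$, so a candidate gives a fixed point of $F$. Step 2, with one pair and $\beta=0$, excludes this with probability bounded below. Some realization of $P$ thus has no such point $z$. ∎

## 6 Large Oscillations among Uniform Anchors

A uniform population exerts no mean force away from its boundary. Its fluctuations can then drive a mover over distances comparable to $r$.

**Theorem 10 (Uniform populations).** *For every non-Euclidean norm on $\mathbb R^d$, $d\ge2$, there is $c>0$ with the following property. Let the anchors form a Poisson process of intensity $n$ in $[0,1]^d$. Let $k$ movers start uniformly in the cube, independently of one another and of the anchors. Suppose that*

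$$
r\le c,\qquad 1\le k\le c\sqrt{nr^d}.
$$

*Then, with probability at least $1-\exp(-c\min\{k,r^{-d}\})$, the set of limit points of some mover has diameter at least $cr$.*

*Proof.* **Step 1: a field with a stable cycle.** By Lemma 2(a), the linear span of the operators $u\ell$, $(u,\ell)\in\Gamma$, contains operators $P,P'$ with range $E$ that restrict to the identity and to a quarter turn of $E$. By (3.3), this span also contains $I$. Choose $(u_0,\ell_0)\in\Gamma$ with $u_0\in E$, and put

$$
W(y)=(P'+P-I)y+\varepsilon y-\ell_0(y)^3u_0.
$$

The plane $E$ is invariant for $\dot y=W(y)$, and the induced equation on $\mathbb R^d/E$ is $\dot w=(\varepsilon-1)w$. On $E$ the linear part has eigenvalues $\varepsilon\pm\mathrm i$, and there are no quadratic terms. Since $\ell_0(u_0)=1$, the radial component of the cubic term has mean $-\frac38\bigl|\ell_0|_E\bigr|^2<0$ on the unit circle. The Hopf bifurcation at $\varepsilon=0$ is therefore supercritical [8, Section 3.4]. Fix a small $\varepsilon>0$ for which $W$ has an exponentially attracting cycle $\mathcal C$ in $\mathbb R^d$. Let $D$ be its diameter and $U$ its closed $D$-neighborhood.

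There are an open neighborhood $U_0\subset U$ of $\mathcal C$ and $\delta>0$ with the following property. Suppose that $y(0)\in U_0$ and that, whenever $y(t)\in U$,

$$
y(t+1)=y(t)+h_t\bigl(W(y(t))+\xi_t\bigr),\qquad |\xi_t|\le\delta,\quad 0<h_*\le h_t\le\delta, \tag{6.1}
$$

where $h_*$ does not depend on $t$. Then the limit set of $y(t)$ has diameter at least $D/2$.

Indeed, choose a time $\tau$, longer than the period, such that the time-$\tau$ flow maps every sufficiently small $s$-neighborhood of $\mathcal C$ into the $s/2$-neighborhood. Let $U_0$ be such a neighborhood, with $s$ small. By Gronwall's inequality, (6.1) follows the flow with error $O(\delta)$ over any block of steps whose total length is within $\delta$ of $\tau$. For small $\delta$, each block stays in $U$, passes within $D/4$ of every point of $\mathcal C$, and ends in $U_0$.

**Step 2: a signed density producing this field.** There are $\zeta>0$ and a bounded, compactly supported function $\phi$ such that

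$$
\Bigl|\int_{\zeta y+B}(x-\zeta y)\phi(x)\,dx-W(y)\Bigr|\le\delta/3\qquad(y\in U). \tag{6.2}
$$

On $U$, the field $W$ is a finite sum of terms $u_j\psi_j(\ell_j(y))$, with $(u_j,\ell_j)\in\Gamma$ and $\psi_j$ smooth and compactly supported. By linearity, it suffices to approximate one term for all small $\zeta$.

Choose a differentiability point $u'$ with $(u',\ell_{u'})$ close to $(u_j,\ell_j)$, and a small neighborhood $O$ of $u'$ in $\partial B$. Set

$$
\phi((1+\zeta s)u)=\frac{\psi_j'(s)}{\zeta\,\omega(O)}\qquad(u\in O),
$$

and set $\phi=0$ elsewhere. All subgradients of the norm near $u'$ are close to $\ell_j$. The ray through $u\in O$ therefore leaves $\zeta y+B$ at a value of $s$ close to $\ell_j(y)$, uniformly on $U$. Integration in polar coordinates gives $u_j\psi_j(\ell_j(y))$ with arbitrarily small error.

**Step 3: the cost of this fluctuation is bounded.** Rescale so that $r=1$. The intensity becomes $\lambda=nr^d\ge c^{-2}$, which we may assume large. Let $\mathcal Q$ be a fixed cube containing the support of $\phi$ and all balls $\zeta y+B$, $y\in U$. Put

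$$
V(y)=\sum_{X_p\in\zeta y+B}(X_p-\zeta y).
$$

We use a standard change of measure. Give the process in $\mathcal Q$ the intensity $\lambda+H\sqrt\lambda\,\phi$, where $H$ is a constant and $\lambda$ is so large that this intensity lies in $[\lambda/2,2\lambda]$. By the symmetry of $B$, the mean of $V(y)$ is $H\sqrt\lambda$ times the integral in (6.2).

The coordinate functions of $(x-\zeta y)\mathbf 1_{\zeta y+B}(x)$, $y\in U$, can be covered by $O(s^{-2d})$ brackets of $L^2$ size $s$. For a bounded class with polynomial bracketing numbers, the expected supremum of the centered sum of $M$ independent samples is $O(\sqrt M)$ [16, Corollary 19.35]. Conditioning on the number of points, whose own fluctuation is $O(\sqrt\lambda)$, we obtain

$$
\mathbb E\sup_{y\in U}|V(y)-\mathbb EV(y)|\le C\sqrt\lambda,
$$

with $C$ independent of $H$. The same bound holds for the numbers of anchors in the balls.

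Fix $H$ sufficiently large. With probability at least $1/2$ under the changed measure, for all $y\in U$,

$$
\Bigl|\frac{V(y)}{H\sqrt\lambda}-W(y)\Bigr|\le\frac{2\delta}3,\qquad \#\{p:X_p\in\zeta y+B\}\ge\frac{\lambda\operatorname{vol}(B)}4. \tag{6.3}
$$

Under the original measure, the likelihood ratio has second moment $\exp(H^2\int\phi^2)$. By the Cauchy–Schwarz inequality, the original probability of (6.3) is at least

$$
p_0=\tfrac14\exp\Bigl(-H^2\int\phi^2\Bigr),
$$

which does not depend on $\lambda$.

**Step 4: capture of a mover.** On the event (6.3), a mover at $\zeta y$, $y\in U$, that trusts $M_t$ agents has displacement $(V(y)+O(k))/M_t$, wherever the other movers are. If $c$ is small, this is (6.1) with $h_t=H\sqrt\lambda/(\zeta M_t)$. These step lengths are bounded below because the population is finite. Every mover starting in $\zeta U_0$ thus has a limit set of diameter at least $\zeta D/2$.

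Return to the original scale. The unit cube contains $M\ge c_1r^{-d}$ disjoint translates of $r\mathcal Q$. Independently, each has probability at least $p_0$ of satisfying the translate of (6.3). It then contains a capturing region of volume $c_2r^d$. The probability that no mover starts in a capturing region is at most

$$
\bigl(1-p_0(1-e^{-c_2kr^d})\bigr)^M\le\exp(-c\min\{k,r^{-d}\}).\qquad∎
$$

## 7 Discussion and Open Problems

### 7.1 Dimension three is necessary for every period

Theorems 7 and 10 hold in the plane, whereas Theorem 5 does not. The following argument uses horizontal sections, as does the planar obstruction in [15], and allows any number of anchors.

**Proposition 11.** *In a normed plane, a single mover among finitely many anchors has no orbit of minimal period two.*

*Proof.* Choose coordinates in which $r=1$ and the orbit consists of $\pm e$, where $e=(1,0)$. Let $[L(s),R(s)]$ be the section of $B$ at height $s$. The function $L$ is convex, and $R(s)=-L(-s)$. We first find $\kappa$ such that $\kappa s$ lies between $L(s)+1$ and $R(s)-1$, in either order, at every height.

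If $R(0)-L(0)\le2$, any subgradient of $L$ at zero will do. Otherwise, let $s_0>0$ be the greatest height at which $R-L\ge2$, and put $\kappa=(L(s_0)+1)/s_0$. The convex function $\psi(s)=L(s)+1-\kappa s$ satisfies $\psi(0)<0$, $\psi(s_0)=0$ and $\psi(-s_0)\le0$. The last inequality is an equality unless $s_0$ is the top height of $B$. Hence $\psi\le0$ for $|s|\le s_0$ and $\psi\ge0$ at all other heights. Since $R(s)-1-\kappa s=-\psi(-s)$, this $\kappa$ works.

It follows that $h(x)=x^1-\kappa x^2$ is nonnegative on $(e+B)\setminus(-e+B)$ and nonpositive on $(-e+B)\setminus(e+B)$. Thus

$$
\sum_{X_p\in e+B}h(X_p)\ge\sum_{X_p\in-e+B}h(X_p).
$$

The transition $e\mapsto-e$ requires the left side to be negative. The transition $-e\mapsto e$ requires the right side to be positive. ∎

### 7.2 Connection with mean shift

The iteration $z\mapsto b_n(z)$ is the mean shift algorithm with a flat window, whose convergence for Euclidean windows is studied in [4, 11]. The proof of Theorem 5 applies to it with $\xi_t=0$, and the cycle is then reached in finitely many steps. Consequently, on large Gaussian samples in dimension $d\ge3$, mean shift enters an exact cycle of any given length with probability bounded away from zero. This holds for a cubical window and for every other centrally symmetric convex window that is not an ellipsoid.

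### 7.3 Open problems

1. For one mover, Theorem 10 gives only a positive lower bound. In a homogeneous Poisson population on $\mathbb R^d$ with a non-Euclidean norm, does the probability that this mover converges tend to zero as the intensity grows?
2. Does the law of the limiting period in Theorem 5 converge as $n\to\infty$? Our bounds give neither a limit nor useful numerical values.
3. Does non-convergence in the unit cube still have probability tending to one when $r\to0$, $nr^d\to\infty$, and the movers form a fixed fraction of the population?

## 8 Conclusion

Random opinions and a large population do not restore convergence in the HK model with stubborn agents. Under every non-Euclidean norm, Gaussian populations with a bounded ratio of movers to anchors oscillate with probability bounded away from zero. For one mover in dimension at least three, the same holds for each period. In uniform populations with a small radius and a growing number of movers, subject to $k\le c\sqrt{nr^d}$, oscillations on the scale of the radius are the typical outcome.

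## Appendix A. Proof of Proposition 4

For each deterministic center $a$ we construct an event of probability at least $cn^{-d/2}$. We then sum over order $n^{d/2}$ centers.

Put $\eta=\alpha/100$. A small constant $\rho>0$ will be chosen in terms of the norm alone. Take $L>K$, and write $G$ in the form (3.1) with unit weights, so that all $|s_j|<L$. A large $L'\ge L$ and then a small $\delta'\in(0,1)$ will be fixed in Step 4, independently of $n$. For $|a|\le n^{-1/2}$, put

$$
B_y=a+y/N+B,\qquad \mathcal S=\bigl\{x:\bigl|\|x-a\|-1\bigr|\le L/N\bigr\}.
$$

All estimates below are uniform in $a$ and hold for large $n$.

**Step 1: the anchors in the shell.** For each $j$, choose a differentiability point $u_j'$ with $(u_j',\ell_{u_j'})$ close to $(u_j,\ell_j)$, and a small neighborhood $O_j$ of it in $\partial B$. Choose short, pairwise disjoint intervals $I_j\subset(-L,L)$ close to the thresholds $s_j$. Let

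$$
P_j=\{a+(1+s/N)u:u\in O_j,\ s\in I_j\}.
$$

For $x\in P_j$ and $|y|\le L'$, the mean value theorem for convex functions gives

$$
\|x-a-y/N\|=1+\frac{s-\ell(y)}N,
$$

where $\ell$ is a subgradient at a point near $u_j'$, and hence is close to $\ell_j$. We can therefore arrange that $|x-a-u_j|\le\delta'$ and

$$
x\in B_y\iff\ell_j(y)>s_j,\qquad\text{provided }|\ell_j(y)-s_j|>\delta'. \tag{A.1}
$$

Let $\mathcal D_a$ be the event that $\mathcal S$ contains exactly $J$ anchors, one in each $P_j$. Since $\mu(P_j)\ge c/n$ and $\mu(\mathcal S)\le C/n$,

$$
\mathbb P(\mathcal D_a)=\frac{n!}{(n-J)!}\,(1-\mu(\mathcal S))^{n-J}\prod_j\mu(P_j)\ge c.
$$

Given these anchors, the other $n-J$ are independent, with law $\mu$ conditioned on the complement of $\mathcal S$.

**Step 2: the anchors outside the shell.** Put

$$
Z(y)=\sum_{X_p\in B_y\setminus\mathcal S}(X_p-a).
$$

The set $B_y\setminus\mathcal S$ does not depend on $y$ when $\|y\|\le L$. We show that, conditionally on $\mathcal D_a$, with probability at least $3/4$,

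$$
|Z(y)-Z(0)-T_L(y)|\le\eta|y|\qquad(|y|\le\rho N). \tag{A.2}
$$

Let the ray $a+tu$ leave $B_y$ at $t=1+h_y(u)/N$. Then $|h_y(u)|\le\|y\|$. For almost every $u$, we also have $h_y(u)=\ell_u(y)+o(|y|)$ as $|y|/N\to0$. In polar coordinates, the conditional mean of $Z(y)-Z(0)$ is

$$
\int u\,\tau_L(h_y(u))\,d\nu+O\bigl((\rho+o(1))|y|\bigr).
$$

The function $\tau_L$ is $1$-Lipschitz. By dominated convergence, we can choose $\rho$ independently of $L$ so that this mean is within $\eta|y|/2$ of $T_L(y)$.

To bound the fluctuations, let $T=2^iL$ with $i\ge1$, and consider the points with $T/2<\|y\|\le T$ and $|y|\le\rho N$. For small $\varepsilon_1$, this set has an $\varepsilon_1T$-net, in the norm $\|\cdot\|$, of at most $C(\varepsilon_1)$ points. At a net point $y_0$, the variance of $Z(y_0)-Z(0)$ is at most $CT$. The number of anchors outside $\mathcal S$ with

$$
\bigl|\|X_p-a-y_0/N\|-1\bigr|\le\varepsilon_1T/N
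$$

has mean and variance at most $C\varepsilon_1T$. Up to a constant factor, this number bounds $|Z(y)-Z(y_0)|$ whenever $\|y-y_0\|\le\varepsilon_1T$.

Chebyshev's inequality now shows that, except with probability $C(\varepsilon_1)/T$, the deviation of $Z(y)-Z(0)$ from its mean is at most $C\varepsilon_1T$ throughout the set. These constants do not depend on $L$ or $G$. Choose $\varepsilon_1$ so that the deviation is at most $\eta|y|/2$. The exceptional probabilities sum to at most $C/L$, which proves (A.2) for large $L$.

**Step 3: adjusting the constant term.** Let $Q=\frac12B$. For small $\rho$ and large $n$, we have $Q\subset B_y\setminus\mathcal S$ whenever $|y|\le\rho N$. Thus neither $\mathcal D_a$ nor (A.2) depends on the positions of the anchors inside $Q$.

Let $M$ be the number of these anchors and $Y$ their sum. Write $Z(0)=Y-Ma+Z'$, where $Z'$ comes from the anchors outside $Q$. Since $\int_{B\setminus Q}x\,d\mu=0$ and $|a|\le n^{-1/2}$, the conditional mean of $Z'$ is $O(\sqrt n)$. Its variance is $O(n)$. With conditional probability at least $1/2$, we therefore have (A.2) together with

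$$
|Z'|\le C\sqrt n,\qquad M\ge n\mu(Q)/2.
$$

Now condition on the indices and positions of all anchors outside $Q$. The vector $Y$ is a sum of $M$ independent centered vectors with a fixed bounded, compactly supported density. By the local limit theorem [1, Theorem 19.1], the density of $Y/\sqrt M$ converges uniformly to a nondegenerate Gaussian density. The target $g+Ma-Z'$ has length $O(\sqrt n)$. Hence

$$
|Z(0)-g|\le\delta' \tag{A.3}
$$

has conditional probability at least $cn^{-d/2}$. The intersection $\mathcal E_a$ of $\mathcal D_a$, (A.2) and (A.3) thus has probability at least $cn^{-d/2}$.

**Step 4: verification of (i)–(iii).** Let $\mathcal U$ be the event (3.4) with radius $R+1$ and sufficiently small fixed $\varepsilon$. We work on $\mathcal E_a\cap\mathcal U$. With $\Sigma(y)=\sum_{X_p\in B_y}(X_p-a)$, we have

$$
F(y)=\frac{N}{N_n(a+y/N)}\,\Sigma(y).
$$

For small $\rho$ and $\varepsilon$, the prefactor is within $\eta$ of one for $|y|\le\rho N$, and within $\delta'$ of one for $|y|\le L'$.

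*The range $L'\le|y|\le\rho N$.* The contribution of the shell, the vector $Z(0)$, and $T_L(y)-Ay$ are bounded in terms of $G$ and $L$. Choose $L'$ so that their total length is at most $\eta L'$. Then $|\Sigma(y)-Ay|\le2\eta|y|$. This gives

$$
\theta|y|\le|F(y)|\le(1-\alpha/2)|y|.
$$

*The range $|y|\le L'$.* By (A.1)–(A.3),

$$
|\Sigma(y)-v-T_L(y)|\le\eta|y|+(J+1)\delta'.
$$

Here $v$ is a partial sum of $G$ whose indicators agree with those at $y$, except possibly when $|\ell_j(y)-s_j|\le\delta'$. There are finitely many index sets. By compactness, taking $\delta'$ small ensures that $v\in\widehat G(y')$ for some $y'$ as close to $y$ as we wish, uniformly on this range.

Thus $v=v_0+Lv_1$, with $|v_0|\le K$ and $v_1\in\operatorname{conv}\widehat\Phi(y'/L)$. Since $T_L$ is Lipschitz, Lemma 3(a) gives

$$
|\Sigma(y)|\le(1-\tfrac34\alpha+\eta)|y|+K+1,
$$

and, when $|y|\ge\theta^5L$,

$$
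|\Sigma(y)|\ge(\tfrac12\alpha-\eta)|y|-K-1.
$$

These imply (i), with coefficient $1-\alpha/2$, and (ii), if $L$ is large in terms of $K$.

For $|y|\le\theta L$ we have $Z(y)=Z(0)$ exactly, and so $|\Sigma(y)-v|\le(J+1)\delta'$. Only the anchors in the shell can change status there. Together with (A.1), this proves (iii) for small $\delta'$.

*The range $\rho N\le|y|\le RN$.* Here $F(y)/N=b(y/N)+O(\varepsilon+n^{-1/2})$. For small $\varepsilon$, (3.2) gives

$$
cN\le|F(y)|\le\tfrac12(1+\gamma_R)|y|.
$$

Thus (i)–(iii) hold with $\gamma=\max\{1-\alpha/2,(1+\gamma_R)/2\}$.

**Step 5: summation over the centers.** Suppose that $\mathcal E_a$, $\mathcal E_{a'}$ and $\mathcal U$ all occur. Property (i) for the center $a'$ gives $N|b_n(a')-a'|\le3K$. For the center $a$, it gives $N|b_n(a')-a|\le\gamma N|a'-a|+3K$. Hence

$$
N|a'-a|\le\frac{6K}{1-\gamma}.
$$

Take the centers from a cubic grid of spacing $7K/((1-\gamma)N)$. The events $\mathcal E_a\cap\mathcal U$ are then pairwise disjoint. The annulus $\frac12n^{-1/2}\le|a|\le n^{-1/2}$ contains at least $cn^{d/2}$ grid points. The union of the corresponding events has probability at least

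$$
cn^{d/2}\bigl(cn^{-d/2}-Ce^{-cn}\bigr),
$$

which is bounded away from zero for large $n$. ∎
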